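# On risk expansions and minimax estimation in semiparametric count regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a count regression function $m=r(\cdot;\beta)\,\omega$, the product of a parametric start and a nonparametric correction. Under moment and smoothness conditions, we give the bias and variance of the kernel estimator of Abdous, Kokonendji and Senga Kiessé with finite-sample remainders. This corrects their bias formula. Under a further condition on kernel and design, we obtain its integrated risk for vanishing bandwidths. For bounded starts, bounded corrections of finite power variation and Gaussian errors, we then determine the order of the minimax risk for every design $f$, and its exact constant when $fr^2$ has a rapidly decreasing tail. If the family of starts has log-Lipschitz constant $\Lambda$, not knowing $\beta$, $f$ and the smoothness costs a constant factor and an additive term of order $(\log\Lambda)/n$. This term cannot be reduced in general. For rapidly decreasing tails and sufficiently slow growth of $\Lambda$, even the exact constant is attained adaptively.

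*Key words:* Asymptotic bias and variance, Discrete associated kernel, Minimax constant, Multiplicative correction, Occupancy counts, Parametric start.

*2020 MSC:* 62G08, 62C20, 62G20

## 1 Introduction

Consider $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathbb N^d\times\mathbb R$ with

$$Y=m(X)+\epsilon,\qquad \mathbb E(\epsilon\mid X)=0. \tag{1}$$

Write $f$ for the probability mass function of $X$ and $\|g\|^2=\sum_xf(x)g(x)^2$. Let $r(x;\beta)>0$ be a parametric start, $\widehat\beta$ an estimate of its parameter and $K_{x,h}$ a discrete kernel. Abdous et al. (2012) introduced

$$\widehat m_n(x)=\sum_{i=1}^nW_iY_i\frac{r(x;\widehat\beta)}{r(X_i;\widehat\beta)},\qquad W_i=\frac{K_{x,h}(X_i)}{\sum_jK_{x,h}(X_j)}, \tag{2}$$

where we put $0/0=0$. Their main result, Theorem 3, expands the bias and variance at a fixed $x$ as $h\to0$, and concludes that estimating $\beta$ has no first-order effect.

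Multiplicative correction of a start goes back to Hjort and Glad (1995) and Glad (1998), and count regression by associated kernels to Kokonendji et al. (2009). Later work on (2) concerns Bayesian bandwidths and multivariate diagnostics (Senga Kiessé et al., 2016; Djerroud et al., 2020). Ouyang et al. (2009) analyse cross-validation for categorical regressors. Expansions at a fixed point do not give $\mathbb E\|\widehat m_n-m\|^2$ when $f$ has infinite support, because the variances $\sigma^2/\{nf(x)\}$ then have an infinite average under $f$.

On the minimax side, the rate $n^{-2/3}$ for bounded variation and regular designs is classical (Mammen and van de Geer, 1997). Schmidt-Hieber and Zamolodtchikov (2024) obtain design-dependent rates for Lipschitz functions and doubling design densities. Zhou (2026) treats the additive correction of a fixed predictor when the design density is bounded above and below. Prasadan and Neykov (2024) allow general designs and express the minimax order over a given star-shaped class through its local entropy. Their theorem does not give the exact constant, and their estimator uses the class and the norm $\|\cdot\|$, or an equivalent norm.

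We improve the theorem of Abdous et al. in two ways. First, we replace it by a corrected finite-sample statement, valid also for kernels that do not concentrate, and we derive the integrated risk. Second, for bounded starts and corrections and Gaussian errors, we compare an unknown start with the *best possible* estimator that knows $\beta$ and $f$. We determine the order of the loss and give conditions under which there is none at first order. The resulting estimator can beat (2) by a power of $n$.

Section 2 treats the estimator (2), and Section 3 gives the minimax results. Section 4 applies them to usual starts and count distributions. All proofs are in Section 5.

## 2 Count regression estimator with a global bandwidth

Throughout, $A\ge2$ is a constant and $\beta$ ranges over a compact convex set $B\subset\mathbb R^p$ of diameter at most $A$.

### 2.1 Bias and variance

We use a moment version of the expansion (23) of Abdous et al., and a local condition at $x$. Both ask for fourth moments.

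**(A1)** We have $\widehat\beta,\beta_0\in B$ and $\widehat\beta-\beta_0=n^{-1}\sum_i\xi(X_i,Y_i)+e_n$, where $\mathbb E\xi=0$, $\mathbb E|\xi|^4\le A$ and $\mathbb E|e_n|^2\le A/n^2$.

**(A2)** Whenever $K_{x,h}(z)f(z)>0$, we have $\mathbb E(Y^4\mid X=z)\le A$, and $\beta\mapsto r(x;\beta)/r(z;\beta)$ is of class $C^2$ on $B$, with value, gradient and Hessian bounded by $A$.

The start may be misspecified. A known start corresponds to $\xi=e_n=0$. Put $r_0=r(\cdot;\beta_0)$, $\omega_0=m/r_0$ and

$$w(z)=\frac{K_{x,h}(z)}{\sum_yK_{x,h}(y)f(y)},\qquad \nu=\frac n{\max_zw(z)},\qquad T(\beta)=Y\frac{r(x;\beta)}{r(X;\beta)}.$$

The number $\nu\le n$ is the effective sample size at $x$. With $T=T(\beta_0)$ and $\Gamma=\mathbb E\{w(X)\nabla T(\beta_0)\}$, define

$$b=r_0(x)\sum_zw(z)f(z)\{\omega_0(z)-\omega_0(x)\},\qquad \psi=w(X)\{T-m(x)-b\}+\Gamma^\top\xi. \tag{3}$$

**Theorem 1** *Assume (A1), (A2), $f(x)>0$ and $\nu\ge1$. For a constant $C$ depending only on $A$ and $p$,*

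$$\mathbb E\Big\{\widehat m_n(x)-m(x)-b-\frac1n\sum_{i=1}^n\psi(X_i,Y_i)\Big\}^2\le\frac C{\nu^2}, \tag{4}$$

$$\big|\mathrm{Bias}\{\widehat m_n(x)\}-b\big|\le\frac C\nu,\qquad \Big|\mathrm{Var}\{\widehat m_n(x)\}-\frac{\mathbb E\psi^2}n\Big|\le\frac C{\nu^{3/2}}. \tag{5}$$

If $x$ is fixed and $K_{x,h}(x)\to1$, then $\Gamma\to0$ and $\mathbb E\psi^2\to\mathrm{Var}(Y\mid X=x)/f(x)$. This recovers the variance of Abdous et al. For other kernels, $\Gamma^\top\xi$ is the first-order effect of estimating the start.

Their bias formula, however, has to be replaced by (3). Take $r\equiv1$, $X$ uniform on $\{0,\dots,4\}$, $m=1+\mathbf 1_{\{1,3\}}$, $x=2$, and the triangular kernel of Section 4.2 with arm $1$. The central differences in their formula vanish, so it gives a bias $O(1/n)+o(h)$. But $b\sim2h\log2$, and (5) contradicts that formula for $h=n^{-1/2}$.

### 2.2 Integrated risk

Let $\mu$ be a measure on $\mathbb N^d$ of mass at most one, with ordered masses $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$. For $0\le s\le1$, put

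$$F_\mu(k)=\sum_{j>k}\mu_{(j)},\qquad k_n(s,\mu)=\min\{k\ge1:\ nF_\mu(k)\le k^{2s+1}\}. \tag{6}$$

Call $\mu$ *rapid* if its support is infinite and $F_\mu(\lceil\lambda k\rceil)/F_\mu(k)\to0$ as $k\to\infty$ for every $\lambda>1$. Poisson, geometric and discretized lognormal laws are rapid. We write $\ell_n=k_n(0,f)$.

**(A3)** For $z\ne x$, the ratio $c_h(x,z)=K_{x,h}(z)/\{hK_{x,h}(x)\}$ has a limit $c(x,z)$ as $h\to0$ and is at most $\bar c(x,z)\le A$. The function $\rho(x)=\sum_{z\ne x}\bar c(x,z)f(z)/f(x)$ satisfies $\|\rho\|<\infty$.

Let $N_x$ be the number of observations at $x$, and put

$$b_1(x)=r_0(x)\sum_{z\ne x}c(x,z)\frac{f(z)}{f(x)}\{\omega_0(z)-\omega_0(x)\},\qquad Q_n=\sum_xf(x)\,\mathbb E(N_x^{-1};N_x\ge1).$$

**Theorem 2** *Let $f$ have infinite support and let $\mathrm{Var}(Y\mid X)=\sigma^2>0$. Assume (A1) and (A3), and assume (A2) for all $x$ in the support and all small $h$. For every deterministic $h=h(n)\to0$,*

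$$\mathbb E\|\widehat m_n-m\|^2=\sigma^2Q_n+h^2\|b_1\|^2+\mathcal E_n+o(Q_n+h^2), \tag{7}$$

*where $0\le\mathcal E_n\le C\sum_xf(x)\{1-f(x)\}^n$. Moreover, $nQ_n\ge c\,\#\{x:nf(x)\ge1\}$ and $n(Q_n+\mathcal E_n)\le C\ell_n$ for positive constants $c$ and $C$. If $f$ is rapid, then*

$$\mathbb E\|\widehat m_n-m\|^2=\frac{\sigma^2\ell_n}n+h^2\|b_1\|^2+o\Big(\frac{\ell_n}n+h^2\Big). \tag{8}$$

Thus no vanishing bandwidth reduces the term $\sigma^2Q_n$, even when the start is exactly right.

## 3 Minimax semiparametric count regression estimator

Take $d=1$ until Section 3.3. The start is now bounded, and normalized so that $0<r\le1$. Fix $V>0$ and $0<\sigma\le A$. For $0<s\le1$, let $\Omega_s$ be the set of functions $\omega$ with $|\omega|\le A$ and

$$\sum_j|\omega(x_{j+1})-\omega(x_j)|^{1/s}\le V^{1/s}\quad\text{for all }x_1<x_2<\cdots. \tag{9}$$

For $s=0$, replace (9) by $\sup_{x,z}|\omega(x)-\omega(z)|\le V$. The case $s=1$ is bounded variation. These classes use only the order of the covariate values.

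In this section and its proofs, the positive constants $c$ and $C$ depend only on $A,V,\sigma$ and $p$. Asymptotic statements hold with $f$, $s$, $\beta$ and the family of starts fixed. We put

$$\mu(x)=f(x)\,r(x;\beta)^2,\qquad k_n=k_n(s,\mu).$$

### 3.1 Known parametric start

Let $\epsilon$ be $N(0,\sigma^2)$ and independent of $X$. Define

$$R_n=\inf_{\widetilde m}\ \sup_{\omega\in\Omega_s}\mathbb E\|\widetilde m-r(\cdot;\beta)\omega\|^2,$$

where the estimator $\widetilde m$ may use $f,\beta,s,V$ and $\sigma$.

**Theorem 3** *(i) For every $f$, every $s\in[0,1]$ and every $n\ge5$ with $n\|r(\cdot;\beta)\|^2\ge1$,*
$$c\,k_n/n\le R_n\le C\,k_n/n.$$

*(ii) If $\mu$ is rapid, then $R_n\sim\sigma^2k_n/n$.*

The start therefore matters through the measure $fr^2$, whereas the variance term in (7) depends on $f$ alone.

### 3.2 Unknown parametric start

We use the following conditions.

**(A4)** For every $x$, the map $\beta\mapsto\log\{r(x;\beta)+1/n\}$ is Lipschitz on $B$, with a known constant $\Lambda_n\ge2$ not depending on $x$.

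**(A5)** We have $\mathbb E(\epsilon^2\mid X)\le\sigma^2$ and $\mathbb E(e^{t\epsilon}\mid X)\le e^{A^2t^2/2}$ for all real $t$.

Our estimator uses cell means where $\mu$ is large, and a blockwise constant correction elsewhere.

Let $n_1=\lfloor n/5\rfloor$, and let $\mathcal D_1,\dots,\mathcal D_4$ be the first four groups of $n_1$ observations. Attach to the observations independent marks $U_i$, uniform on $[0,1]$. For $\gamma\in B$, call observation $i$ *$\gamma$-retained* if $U_i\le r(X_i;\gamma)^2$. Let $L$ be one plus the number of distinct covariate values among the observations of $\mathcal D_1$ that are $\gamma$-retained for every $\gamma\in B$. Given $\kappa\in\{0,1/6\}$, let $\mathcal D_5$ consist of the last $v=\lceil n_1L^{-\kappa}\rceil$ observations.

For $1\le k\le2n$, choose a $(\Lambda_nk^2)^{-1}$-net $B_k\subset B$ with at most $(C\Lambda_nk^2)^p$ points. Write $[y]$ for the projection of $y$ on $[-A,A]$. For each $k$ and each $\gamma\in B_k$, construct a function $g_{k,\gamma}$ in three steps.

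1. Let $S$ be the set of the $k$ most frequent covariate values among the $\gamma$-retained observations of $\mathcal D_1$. Ties go to the smaller value, and if fewer than $k$ values occur, all are taken. For $x\in S$, put $g_{k,\gamma}(x)=[\bar Y_x]$, where $\bar Y_x$ is the mean response at $x$ among the first $n-v$ observations.

2. Let $Z_1\le\dots\le Z_t$ be the $\gamma$-retained covariates of $\mathcal D_2$ outside $S$, with $Z_0=-1$ and $Z_{t+1}=\infty$. Form binary trees from the root $(0,t+1)$: a node $(a,a')$ with $a'-a\ge2$ may be split into $(a,l)$ and $(l,a')$, where $l=\lfloor(a+a')/2\rfloor$. The *gap* of $(a,a')$ is $\{x\notin S:Z_a<x<Z_{a'}\}$. A tree with $D$ splits partitions $S^c$ into at most $2D+1$ blocks, namely the singletons $\{Z_l\}$ of its splits and the nonempty gaps of its leaves.

3. On each block $I$ of a tree, put
$$g(x)=r(x;\gamma)\,\widehat\omega_I,\qquad \widehat\omega_I=\left[\frac{\sum_{i\in\mathcal D_3,\,X_i\in I}r(X_i;\gamma)Y_i}{\sum_{i\in\mathcal D_3,\,X_i\in I}r(X_i;\gamma)^2}\right].$$
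On $S^c$, let $g_{k,\gamma}$ be the function $g$ of the tree that minimizes $\sum_{i\in\mathcal D_4,\,X_i\notin S}\{Y_i-g(X_i)\}^2+16A^2D$.

Finally, $m^*_{n,\kappa}$ is the function $g_{k,\gamma}$ that minimizes $\sum_{i\in\mathcal D_5}\{Y_i-g_{k,\gamma}(X_i)\}^2+k^{1/4}$.

Apart from truncation and sample splitting, this is again of the form (2). Its kernel is a point mass on $S$, and is proportional to $r(\cdot;\gamma)^2\mathbf 1_I$ on a block $I$. The estimator uses $A$ and the family of starts, but not $f,\beta,s,V$ or $\sigma$. Averaging over the marks removes the randomization without increasing the risk.

Put $R^*_{n,\kappa}=\sup_{\omega\in\Omega_s}\mathbb E\|m^*_{n,\kappa}-r(\cdot;\beta)\omega\|^2$.

**Theorem 4** *(i) Under (A4) and (A5), for every $f$, $\beta\in B$, $s\in[0,1]$ and $n\ge5$,*
$$R^*_{n,0}\le C\,\frac{k_n+\log\Lambda_n}n,\qquad R^*_{n,1/6}\le C\,\frac{k_n+\log^2\Lambda_n}n.$$

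*(ii) If in addition $\mu$ is rapid and $\log^2\Lambda_n=o(k_n)$, then $R^*_{n,1/6}\le\{1+o(1)\}\sigma^2k_n/n$. For $N(0,\sigma^2)$ errors, therefore, $R^*_{n,1/6}/R_n\to1$.*

*(iii) Let the errors be $N(0,\sigma^2)$ and let $256\le\Lambda\le n$. There are a design and a one-parameter family satisfying (A4) with $\Lambda_n=\Lambda$, for which $k_n\le3$ for all $\beta$ and $s$, while in the submodel $\omega\equiv1$,*
$$\inf_{\widetilde m}\ \sup_{\beta\in B}\mathbb E\|\widetilde m-r(\cdot;\beta)\|^2\ge c\,\frac{\log\Lambda}n.$$

Part (ii) also protects against a poor start. Suppose the family contains $r\equiv1$, $f$ is rapid and $\log^2\Lambda_n=o(\ell_n)$. Taking $s=0$ and $V=2A$ shows that the risk of $m^*_{n,1/6}$ is at most $\{1+o(1)\}\sigma^2\ell_n/n$ for every $m$ with $|m|\le A$. This is the smallest value that (8) allows for $\widehat m_n$.

### 3.3 Multivariate case

Theorems 1 and 2 hold for every $d$. Theorems 3 and 4 hold on $\mathbb N^d$ when (9) is taken along any fixed enumeration.

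Theorem 3(ii) and Theorem 4(i)–(ii), with $s=1$, also hold for the class defined by $|\omega|\le A$ and $\sum|\omega(x)-\omega(z)|\le V$, the sum being over lattice edges. Indeed, $\mathbb N^2$ is enumerated by a nearest-neighbour path that runs through the shells $\{\max(x_1,x_2)=j\}$ in alternating directions. Induction gives such a path in $\mathbb N^d$. Along it the class is contained in $\Omega_1$, which gives the upper bounds. The lower bound for Theorem 3(ii) perturbs only single points, so it applies with $\tau=\min\{1,V/(2d)\}/J$ in Section 5.3.

## 4 Applications

### 4.1 Parametric models

Condition (A4) holds if $|\nabla_\beta r|\le\Lambda_n(r+1/n)$. The logistic start $1/\{1+e^{-(x-\beta_1)/\beta_2}\}$, with $\beta_2>0$ on $B$, is bounded away from zero and has a bounded gradient. Hence $\Lambda_n=O(1)$. The starts $e^{-\beta x}$ and $(1+x)^{-\beta}$, with $B\subset(0,\infty)$, satisfy $|\nabla_\beta r|=O\{r\log(1/r)\}$. Hence $\Lambda_n=O(\log n)$.

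### 4.2 Discrete associated kernel

The triangular kernel with arm $a$ (Kokonendji et al., 2007) is proportional to $(a+1)^h-|z-x|^h$ on $|z-x|\le a$. For $0<|z-x|\le a$ we may take $c=\bar c=\log\{(a+1)/|z-x|\}$, and both vanish at larger distances. With this kernel, the three starts above satisfy the ratio bounds in (A2) uniformly in $x$. For the designs below, $\rho$ is bounded, or is $O\{(1+x)^a\}$ in the Poisson case. So (A3) holds.

### 4.3 Count distributions

Table 1 compares (2), at any $m$ covered by Theorem 2, with the worst-case risk of $m^*_{n,1/6}$.

**Table 1.** Risks multiplied by $n/\sigma^2$, for Gaussian errors. Entries are asymptotic equivalents, or orders where marked $\asymp$. Here $\alpha,\theta>0$ and $Z$ is standard normal.

| Design | Start | Triangular $\widehat m_n$, best $h\to0$ | $R_n$ and $R^*_{n,1/6}$ |
|---|---|---|---|
| Poisson | logistic or $e^{-\beta x}$ | $\log n/\log\log n$ | $\log n/\log\log n$ |
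| $f\propto e^{-\alpha x}$ | $e^{-\beta x}$ | $(\log n)/\alpha$ | $(\log n)/(\alpha+2\beta)$ |
| $X=\lfloor e^{\theta Z}\rfloor$ | logistic | $\ell_n$ | $e^{-2s\theta^2}\ell_n$ |
| $f\propto(1+x)^{-1-\alpha}$ | $(1+x)^{-\beta}$ | $\asymp n^{1/(1+\alpha)}$ | $\asymp n^{1/(1+\alpha+2\beta+2s)}$ |
| $f\propto(1+x)^{-1-\alpha}$ | $e^{-\beta x}$ | $\asymp n^{1/(1+\alpha)}$ | $(\log n)/(2\beta)$ |

The entries follow from (6). In rows 1, 2 and 5, $-\log F_\mu(k)$ is equivalent to $k\log k$, $(\alpha+2\beta)k$ and $2\beta k$ respectively. In row 4, $F_\mu(k)\asymp k^{-\alpha-2\beta}$. In row 3, both $-\log F_\mu(k)$ and $-\log F_f(k)$ equal $(\log k)^2/(2\theta^2)+\log\log k+O(1)$. This gives
$$\log k_n=\theta\sqrt{2\log n}-(2s+1)\theta^2+o(1),$$
and $\log\ell_n$ is the case $s=0$.

So (2) matches the minimax risk in the Poisson case, but can lose a constant factor or a power of $n$ for heavier tails. In row 4 we obtain only the order of the minimax risk, and not its constant.

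## 5 Proofs

### 5.1 Proof of Theorem 1

We expand a ratio in the manner of Doukhan and Lang (2009). Write $|\cdot|_q$ for the $L^q$ norm of a random variable, and $\bar w=n^{-1}\sum_iw(X_i)$. Let $Z$ be a function of $(X,Y)$ with $\mathbb E(Z^4\mid X)\le C$ on $\{w(X)>0\}$. Put $\bar z=\mathbb E\{w(X)Z\}$ and

$$\Delta_Z=\sum_iW_i(Z_i-\bar z),\qquad \Pi_Z=\frac1n\sum_iw(X_i)(Z_i-\bar z)=\bar w\,\Delta_Z.$$

Since $\mathbb Ew(X)=1$ and $0\le w\le n/\nu$, the formula for the fourth moment of a centred sum gives $|\Pi_Z|_4+|\bar w-1|_4\le C\nu^{-1/2}$. In particular, $\Pr(\bar w<1/2)\le C\nu^{-2}$.

On $\{\bar w\ge1/2\}$ we have $|\Delta_Z|\le2|\Pi_Z|$. Jensen's inequality always gives $\mathbb E(\Delta_Z^4\mid X_1,\dots,X_n)\le C$. Hence

$$|\Delta_Z|_4\le C\nu^{-1/2},\qquad |\Delta_Z-\Pi_Z|_2\le|\Delta_Z|_4\,|1-\bar w|_4\le C/\nu. \tag{10}$$

Let $\bar\xi=n^{-1}\sum_i\xi(X_i,Y_i)$. The Euclidean length of $\widehat\beta-\beta_0$ is at most $|\bar\xi|+\min(A,|e_n|)$, so $|\widehat\beta-\beta_0|_4\le Cn^{-1/2}$. As $\mathbb E\{w(X)T\}=m(x)+b$, Taylor's formula gives

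$$\widehat m_n(x)=m(x)+b+\Delta_T+(\widehat\beta-\beta_0)^\top(\Gamma+\Delta_{\nabla T})+R,$$

$$|R|\le C|\widehat\beta-\beta_0|^2(1+|\Delta_{|Y|}|)+C\,\mathbf 1\{\bar w=0\}.$$

By (10), Hölder's inequality and the boundedness of $B$, each of $R$, $(\widehat\beta-\beta_0)^\top\Delta_{\nabla T}$, $\Gamma^\top e_n$ and $\Delta_T-\Pi_T$ has $L^2$ norm at most $C/\nu$. The remaining random term is $\Pi_T+\Gamma^\top\bar\xi=n^{-1}\sum_i\psi(X_i,Y_i)$. This proves (4). Since $\mathbb E\psi=0$ and $\mathbb E\psi^2/n\le C/\nu$, the Cauchy–Schwarz inequality gives (5). ■

### 5.2 Proof of Theorem 2

We first record the consequences of rapid decrease. Part (b) is a variant of classical occupancy asymptotics (Karlin, 1967).

**Lemma 1** *Let $\mu$ be rapid, $k=k_n(s,\mu)$ and $0<\delta<1/2$.*

*(a) We have $nF_\mu(\lceil(1+\delta)k\rceil)=o(k^{2s+1})$ and $n\mu_{(\lfloor(1-\delta)k\rfloor)}/k^{2s}\to\infty$.*

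*(b) Make $n'\in[n/5,2n]$ independent draws, each giving $x$ with probability $\mu'(x)$ and nothing with the remaining probability. Suppose that $\mu'$, which may depend on $n$, satisfies*
$$\mu'\le18\mu+8f/n^2,\qquad \mu\le18\mu'+8f/n^2. \tag{11}$$
*Let $L_M$ be the number of values drawn at least $M$ times. For each fixed $M\ge1$, $L_M/k_n(0,\mu)\to1$ in $L^1$.*

*Proof.* The support is infinite, so $k\to\infty$. The first claim of (a) then follows from (6). For $j=\lfloor(1-\delta)k\rfloor$ we have $k\mu_{(j)}\ge F_\mu(j)-F_\mu(k-1)$. Also $F_\mu(j)/F_\mu(k-1)\to\infty$ and $nF_\mu(k-1)>(k-1)^{2s+1}$. These facts give the second claim.

For (b), take $s=0$. By (a) and (11), the expected number of draws outside the $\lceil(1+\delta)k\rceil$ heaviest points of $\mu$ is $o(k)$. Each of the $\lfloor(1-\delta)k\rfloor$ heaviest points is drawn at least $M$ times with probability tending to one, uniformly over these points. Thus $\limsup\mathbb E|L_M/k-1|\le\delta$, and $\delta$ is arbitrary. ■

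For a binomial variable $N$ with parameters $(q,\theta)$, we shall use the elementary bounds

$$\mathbb E\frac1{N+1}\le\frac1{(q+1)\theta},\qquad \mathbb E\frac1{(N+1)(N+2)}\le\frac1{(q+1)(q+2)\theta^2}. \tag{12}$$

We also use the leave-one-out argument behind the estimator of Good (1953). An expectation involving a sample and one new observation equals the expected average, over the enlarged sample, of the same quantity with each observation in turn regarded as new.

With $N_x^+$ and $L_M$ computed from $n+1$ observations, this argument gives

$$(n+1)Q_n=\mathbb E\sum_{x:N_x^+\ge2}\frac{N_x^+}{N_x^+-1},\qquad (n+1)\sum_xf(x)\{1-f(x)\}^n=\mathbb E(L_1-L_2).$$

For every $M\ge2$, the first random sum lies between $L_2$ and $ML_M/(M-1)+2(L_2-L_M)$. Furthermore,
$$\mathbb EL_2\ge c\,\#\{x:nf(x)\ge1\},\qquad \mathbb EL_1\le\ell_n+(n+1)F_f(\ell_n)\le3\ell_n.$$
In particular $nQ_n\to\infty$. If $f$ is rapid, Lemma 1(b) gives $Q_n\sim\ell_n/n$ and $\mathbb E(L_1-L_2)=o(\ell_n)$. It remains to prove (7) with the stated bound on $\mathcal E_n$.

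Let $\mathcal E_n$ be the contribution to the risk of the points with $N_x=0$. The bound follows from $|\widehat m_n(x)|\le A\sum_iW_i|Y_i|$ by conditioning on the covariates.

Let $\widehat m_n^0$ be (2) with $\beta_0$ in place of $\widehat\beta$. Then $|\widehat m_n(x)-\widehat m_n^0(x)|\le A|\widehat\beta-\beta_0|\sum_iW_i|Y_i|$, so $\mathbb E\|\widehat m_n-\widehat m_n^0\|^2\le C/n$.

If $N_x\ge1$ and $\bar Y_x$ is the mean response at $x$, then $\widehat m_n^0(x)=\bar Y_x+h\Delta_n(x)$, where

$$\Delta_n(x)=\frac{\sum_{X_i\ne x}c_h(x,X_i)(T_i-\bar Y_x)}{N_x+h\sum_{X_i\ne x}c_h(x,X_i)}.$$

Put $\Delta_n(x)=0$ if $N_x=0$. For fixed $x$, Chebyshev's inequality and dominated convergence show that $\Delta_n(x)\to b_1(x)$ in probability. Given the covariates, and when $N_x\ge1$, its $L^4$ norm is at most $CH_x/N_x$, where $H_x=\sum_{X_i\ne x}\bar c(x,X_i)\le An$. Since $\Pr\{N_x<nf(x)/2\}$ decreases exponentially, $\mathbb E\Delta_n(x)^4$ is bounded in $n$. Hence the convergence holds in $L^2$.

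To sum over $x$, expand $H_x^2$ into diagonal and off-diagonal terms. Given one or two covariates different from $x$, the count $N_x$ is binomial with $n-1$ or $n-2$ trials. For $N\ge1$, the number $N^{-2}$ is at most $2/(N+1)$ and at most $6/\{(N+1)(N+2)\}$. So (12) gives

$$\mathbb E\Delta_n(x)^2\le C\,\mathbb E(H_x^2N_x^{-2};N_x\ge1)\le C\{\rho(x)+\rho(x)^2\}.$$

As $|b_1|\le C\rho$, dominated convergence yields $\mathbb E\|\Delta_n-b_1\|^2\to0$.

We have shown that

$$\{\widehat m_n(x)-m(x)\}\mathbf 1\{N_x\ge1\}=\{\bar Y_x-m(x)\}\mathbf 1\{N_x\ge1\}+hb_1(x)+R(x),$$

with $\mathbb E\|R\|^2=o(h^2)+O(1/n)=o(Q_n+h^2)$. The first term on the right is centred, and its expected squared norm is $\sigma^2Q_n$. This proves (7). ■

### 5.3 Proof of Theorem 3

The upper bounds are those of Theorem 4, proved below, with $B$ a single point and $\Lambda_n=2$. We prove the lower bounds.

Let $I_1,\dots,I_J$ be disjoint intervals of positive $\mu$-mass, and let $\tau=\min(1,V/4)J^{-s}$. Consider $\omega=1+\sum_j\theta_j\mathbf 1_{I_j}$ with $|\theta_j|\le\tau$. Along any increasing sequence it has at most $2J$ nonzero increments, each of size at most $2\tau$. Hence $\omega\in\Omega_s$.

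Projecting an estimator on the orthogonal functions $r\mathbf 1_{I_j}$ shows that its loss is at least $\sum_j\mu(I_j)(\widetilde\theta_j-\theta_j)^2$ for some statistics $\widetilde\theta_j$. Give the $\theta_j$ independent priors with density $\tau^{-1}\cos^2\{\pi\theta/(2\tau)\}$, whose Fisher information is $\pi^2/\tau^2$. The sample information on $\theta_j$ is $n\mu(I_j)/\sigma^2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes quadratic risk is at least the reciprocal of the sum of these two informations. Applying it conditionally on the other coordinates gives

$$R_n\ge\frac{\sigma^2}n\sum_{j=1}^J\Big\{1+\frac{\pi^2\sigma^2}{n\mu(I_j)\tau^2}\Big\}^{-1}. \tag{13}$$

For (ii), take as intervals the $J=\lfloor(1-\delta)k_n\rfloor$ heaviest points. By Lemma 1(a), the summands in (13) tend to one uniformly. Then let $\delta\to0$.

For (i), it suffices to find $J\ge k_n/4$ intervals with $n\mu(I_j)\ge J^{2s}$. If $k_n\le2$, take $J=1$ and $I_1=\mathbb N$. Otherwise put $q=k_n-1$, $J=\lfloor q/2\rfloor$ and $u=q^{2s}/n$, so that $F_\mu(q)>qu$.

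If $\mu_{(q)}\ge u$, take the $J$ heaviest points. If not, the points outside the $q$ heaviest have individual masses below $u$ and total mass above $qu$. Scan them from left to right, and close an interval whenever their accumulated mass reaches $u$. Each interval uses less than $2u$ of this mass, so at least $J$ intervals are closed. ■

### 5.4 Proof of Theorem 4

We need a hold-out inequality of a standard type; compare Wegkamp (2003).

**Lemma 2** *Assume (A5). Let $m$ and finitely many fixed functions $g_j$ be bounded by $A$, and let $p_j\ge0$. Let $\hat\jmath$ minimize $\sum_{i\le v}\{Y_i-g_j(X_i)\}^2+p_j$. For $0<\eta\le1/2$ and $u=\eta/(4A^2)$,*
$$(1-\eta)\,v\,\mathbb E\|g_{\hat\jmath}-m\|^2\le\min_j\{v\|g_j-m\|^2+p_j\}+\frac1u\log\sum_je^{-up_j}.$$

*Proof.* Put $e=(g_j-m)(X)$ and $\zeta_j=e^2-2\epsilon e$. Let $\Xi_j$ be the sum of $\zeta_j$ over the $v$ observations, so that $\hat\jmath$ minimizes $\Xi_j+p_j$. With $y=u(1-\eta/2)e^2\le\eta$, condition (A5) gives
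$$\mathbb E\{\exp(-u\zeta_j)\mid X\}\le\exp(-y)\le1-y(1-\eta/2)\le1-u(1-\eta)e^2.$$
Hence $\mathbb E\exp[u\{(1-\eta)v\|g_j-m\|^2-\Xi_j\}]\le1$. By Jensen's inequality,
$$\mathbb E\max_j\{(1-\eta)v\|g_j-m\|^2-\Xi_j-p_j\}\le u^{-1}\log\sum_j\exp(-up_j).$$
Add the inequality $\mathbb E(\Xi_{\hat\jmath}+p_{\hat\jmath})\le v\|g_j-m\|^2+p_j$, which holds for every $j$. ■

Fix $m=r\omega$, with $r=r(\cdot;\beta)$ and $\omega\in\Omega_s$. All the bounds below are uniform in $\omega$. Fix $k\le2n$ and let $\gamma\in B_k$ be nearest to $\beta$. Put $r'=r(\cdot;\gamma)$ and $\mu'=fr'^2$. By (A4),

$$|r-r'|\le2k^{-2}\{\min(r,r')+1/n\}, \tag{14}$$

so (11) holds. Let $S$ be the set of step 1 for $(k,\gamma)$, and put $P=\mu'(S^c)$. From now on, "retained" means $\gamma$-retained.

*The final selection.* We have $\mathbb EL\le1+k_n+nF_\mu(k_n)\le3k_n^3$, and so $\mathbb E(1/v)\le Ck_n^{3\kappa}/n$. Given $\mathcal D_1$ and its marks, $v$ is fixed and $\mathcal D_5$ is independent of all the candidates. Lemma 2 and the bound on the sizes of the nets give

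$$(1-\eta)\,\mathbb E\|m^*_{n,\kappa}-m\|^2\le\mathbb E\|g_{k,\gamma}-m\|^2+\frac{C_\eta k_n^{3\kappa}(k^{1/4}+\log\Lambda_n)}n, \tag{15}$$

where $C_\eta$ also depends on $\eta$.

*The error on $S$.* Let $N_x$ count the observations at $x$ in $\mathcal D_1$, and let $N_x''$ count those among the next $n''=n-n_1-v$ observations. Given all covariates and marks, the expected error on $S$ is at most $\sigma^2\sum_{x\in S}f(x)/(N_x+N_x'')$.

Put $\varphi(1)=1$ and $\varphi(q)=1/\{25(q-1)\}$ for $q\ge2$. The Cauchy–Schwarz inequality gives
$$\frac1{N_x+N_x''}\le\varphi(N_x)+\frac{16}{25(N_x''+1)}.$$
By (12), the second term contributes at most $(16/25)\sigma^2k\,\mathbb E(1/n'')$.

For the first term, enlarge $\mathcal D_1$ by one independent marked observation. Let $N_x^+$ and $S^+$ refer to the enlarged sample, and let $S^{(i)}$ be the set obtained when its observation $i$ is left out. Let $L_M$ be the number of values with at least $M$ retained observations in the enlarged sample. If $X_i\in S^{(i)}$, then $X_i\in S^+$ and $N^+_{X_i}\ge2$. The leave-one-out argument therefore gives

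$$\mathbb E\sum_{x\in S}f(x)\varphi(N_x)\le\frac5n\,\mathbb E\sum_{x\in S^+,\,N_x^+\ge2}N_x^+\varphi(N_x^+-1).$$

Each summand is at most $2$. It is at most $M/\{25(M-2)\}$ if $x$ has at least $M\ge3$ retained observations. The number of other points of $S^+$ is
$$\min(k,L_1)-\min(k,L_M)\le k(L_1-L_M)/L_1.$$
Thus

$$\mathbb E\|(g_{k,\gamma}-m)\mathbf 1_S\|^2\le\frac{\sigma^2k}n\Big\{\frac M{5(M-2)}+10\,\mathbb E\frac{L_1-L_M}{L_1}+\frac{16}{25}\,\mathbb E\frac n{n''}\Big\}. \tag{16}$$

Since $n''\ge3n/5$, this is always at most $Ck/n$.

*The mass outside $S$.* The same argument gives
$$(n_1+1)\,\mathbb EP=\mathbb E\,\#\{i\text{ retained}:X_i\notin S^{(i)}\}.$$
Let $j<k$, and let $H$ be the set of the $j$ heaviest points of $\mu$. Let $T$ now denote the number of retained observations of the enlarged sample outside $H$. These contribute at most $T$ to the count, and $\mathbb ET\le C\{nF_\mu(j)+1\}$ by (11).

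The points of $H$ retained exactly once contribute at most $\min(j,L_1-L_2)$. Suppose that $x\in H$ is retained $q\ge2$ times and contributes to the count. Then $k$ other values are each retained at least $q-1\ge q/2$ times, and at least $k-j$ of them lie outside $H$. Hence $q\le2T/(k-j)$. Adding the three contributions gives

$$n\,\mathbb EP\le C\,\frac{k+j}{k-j}\{nF_\mu(j)+1\}+C\,\mathbb E\min(j,L_1-L_2). \tag{17}$$

*The error of a fixed tree.* If $P=0$ there is no error outside $S$, so assume $P>0$. Condition on $\mathcal D_1$, $\mathcal D_2$ and their marks. For a set $I$, write $\operatorname{osc}(I)=\sup_{x,z\in I}|\omega(x)-\omega(z)|\le V$, with $\operatorname{osc}(\emptyset)=0$.

Consider a block $I$ with $q=n_1\mu'(I)>0$. Choose a value $c_I$ of $\omega$ on $I$ and put $e_I=(m-c_Ir')\mathbf 1_I$. The denominator of $\widehat\omega_I$ has mean $q$ and variance at most $q$. It is therefore below $q/2$ with probability at most $4/q$.

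The numerator minus $c_I$ times the denominator is $\sum r'(X_i)\{\epsilon_i+e_I(X_i)\}$, summed over the observations of $\mathcal D_3$ in $I$. Its second moment is at most $n_1q\|e_I\|^2+Cq$. As $\widehat\omega_I$ is truncated, it follows that
$$\mu'(I)\,\mathbb E(\widehat\omega_I-c_I)^2\le4\|e_I\|^2+C/n.$$
The expected error on $I$ is thus at most $10\|e_I\|^2+C/n$. Moreover,
$$\|e_I\|^2\le2\mu'(I)\operatorname{osc}(I)^2+2A^2\|(r-r')\mathbf 1_I\|^2.$$

Sum over the blocks and use (14). Then apply Lemma 2 to $\mathcal D_4$ with $\eta=1/2$, after extending every candidate by $m$ on $S$. There are at most $4^D$ trees with $D$ splits, and $\sum_D4^De^{-2D}<3$. So for every tree determined by the conditioning variables, the conditional expected error of $g_{k,\gamma}$ on $S^c$ is at most

$$C\Big\{\sum_{G\text{ gap of a leaf}}\mu'(G)\operatorname{osc}(G)^2+\frac{D+1}n+\frac P{k^4}\Big\}. \tag{18}$$

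*Choice of a tree.* We apply the splitting rule of Birman and Solomjak (1967) to the random gaps. Starting from the root, split a node whenever it can be split and its gap satisfies $\mu'(G)\operatorname{osc}(G)^2>P/(t+1)$.

Condition now on $\mathcal D_1$, its marks and $t$. Represent the $Z_l$ as quantiles of $\mu'(\cdot\cap S^c)/P$ at $t$ uniform order statistics. A gap excludes its endpoints. Hence for a node of length $l=a'-a$, the ratio $\mu'(G)/P$ is at most the sum of $l$ uniform spacings. That sum has third moment
$$\frac{l(l+1)(l+2)}{(t+1)(t+2)(t+3)}\le6\Big(\frac l{t+1}\Big)^3.$$
The complete tree has at most $2^i$ nodes at depth $i$, each of length at most $2(t+1)2^{-i}$. It has $t+1$ nodes of length one. Therefore

$$\mathbb E\sum_{\text{depth }i}\mu'(G)^2\le CP^22^{-i},\qquad \mathbb E\sum_{\text{length }1}\mu'(G)^{2s+1}\le\frac{CP^{2s+1}}{(t+1)^{2s}}. \tag{19}$$

In each of these families the gaps lie in disjoint intervals. So (9) gives $\sum\operatorname{osc}(G)^{1/s}\le V^{1/s}$ when $s>0$. When $s=0$, the bound $\operatorname{osc}(G)\le V$ replaces the two uses of Hölder's inequality below.

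Put $J=(t+1)^{1/(2s+1)}$. By Hölder's inequality, the number $D_i$ of splits at depth $i$ satisfies

$$D_i\le\sum_{\text{depth }i}\Big\{\frac{t+1}P\,\mu'(G)\operatorname{osc}(G)^2\Big\}^{\frac2{1+4s}}\le C\Big\{\frac{(t+1)^2}{P^2}\sum_{\text{depth }i}\mu'(G)^2\Big\}^{\frac1{1+4s}}.$$

By (19) and Jensen's inequality, $\mathbb ED_i\le CJ(J2^{-i})^{1/(1+4s)}$. Use this bound when $2^i>J$, and $D_i\le2^i$ otherwise. Summing over $i$ gives $\mathbb ED\le CJ$.

The leaves of length at least two contribute at most $(D+1)P/(t+1)$ to the sum in (18). By Hölder's inequality, the leaves of length one contribute at most

$$C\sum_{\text{length }1}\mu'(G)\operatorname{osc}(G)^{\frac2{2s+1}}\le C\Big\{\sum_{\text{length }1}\mu'(G)^{2s+1}\Big\}^{\frac1{2s+1}}.$$

By (19), the sum in (18) thus has expectation at most $CP(t+1)^{-2s/(2s+1)}$. Given $\mathcal D_1$ and its marks, $t$ is binomial with parameters $(n_1,P)$. Jensen's inequality and (12) now yield

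$$\mathbb E\|(g_{k,\gamma}-m)\mathbf 1_{S^c}\|^2\le\frac Cn\Big\{(1+n\,\mathbb EP)^{1/(2s+1)}+\frac{n\,\mathbb EP}{k^4}\Big\}. \tag{20}$$

*Proof of (i).* Take $j=k_n$ and $k=2k_n\le2n$. Then (17) gives $n\,\mathbb EP\le Ck_n^{2s+1}$. By (16) and (20), $\mathbb E\|g_{k,\gamma}-m\|^2\le Ck_n/n$. Insert this in (15) with $\eta=1/2$. For $\kappa=1/6$, use also $2k_n^{1/2}\log\Lambda_n\le k_n+\log^2\Lambda_n$.

*Proof of (ii).* Fix $0<\delta<1/2$, and take $j=\lceil(1+\delta)k_n\rceil$ and $k=\lceil(1+2\delta)k_n\rceil$. The first term on the right of (17) is $o(k_n^{2s+1})$ by Lemma 1(a). So is the second: for $s>0$ it is at most $Cj$, and for $s=0$ Lemma 1(b) applies. Hence the right side of (20) is $o(k_n/n)$.

By continuity and compactness, $\min_{\gamma\in B}r(x;\gamma)>0$ for every $x$. Since $f$ has infinite support, $L\to\infty$ in probability, and so $\mathbb E(n/n'')\to5/4$. The middle term in (16) tends to zero by Lemma 1(b). Letting $M\to\infty$ after $n\to\infty$, the error on $S$ is at most $\{1+o(1)\}\sigma^2k/n$.

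The last term of (15) is $o(k_n/n)$. Therefore
$$\limsup_{n\to\infty}\frac{nR^*_{n,1/6}}{\sigma^2k_n}\le\frac{1+2\delta}{1-\eta},$$
and $\delta$ and $\eta$ are arbitrary. For Gaussian errors, Section 5.3 gives the matching lower bound.

*Proof of (iii).* Put $M=\lfloor\sqrt\Lambda\rfloor\ge16$, $B=[0,1]$ and $a=\min(1,\sigma^2)(\log M)/(4n)$. Let $f(x)=a$ for $1\le x\le M$, and put the remaining mass at $0$. Define
$$r(0;\beta)=1,\qquad r(x;\beta)=M^{-\min(1,|x-M\beta|)}\quad(x\ge1).$$
Condition (A4) holds because $M\log M\le\Lambda$. For each $\beta$, we have $r=1/M$ except at three points at most. Hence $nF_\mu(3)\le na/M\le1$, and $k_n\le3$.

The $M$ functions $r(\cdot;j/M)$, $1\le j\le M$, have pairwise squared distances $2a(1-1/M)^2\in[a,2a]$. The corresponding laws of the sample have pairwise Kullback–Leibler divergences at most $K=na/\sigma^2\le(\log M)/4$. By Fano's inequality (Tsybakov, 2009, Section 2.7), every test among them has maximal error probability at least $1-(K+\log2)/\log M\ge1/2$. Apply this to the test that selects the function nearest to $\widetilde m$. The maximal risk of $\widetilde m$ is then at least $a/8\ge c(\log\Lambda)/n$. ■
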